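\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\Sig}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lang}{\mathcal{L}(\mathcal{S})}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\aff}{\rightsquigarrow}
\newcommand{\AXw}{AX^{swc}_{non}}
\newcommand{\AXc}{AX^{scc}_{non}}
\renewcommand{\phi}{\varphi}

\title{A Short Proof of the Axiomatization of\\ Nondeterministic Causal Models}
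\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short proof of Beckers's theorem that his two axiom systems are sound and complete for the single world and the single context logic of acyclic nondeterministic causal models. Completeness rests on the observation that two of the axioms together state a recursion that the solution sets of every model obey. Soundness rests on the observation that the solutions of a nondeterministic model are those of its deterministic refinements. The only earlier result that the proof uses is the completeness of propositional logic. The proof also shows that one axiom, strong composition, is derivable from the others.
\end{abstract}

\section{Introduction}\label{sec:int}

Nondeterministic Structural Causal Models -- NSCMs -- allow the parents of a variable to leave several of its values open. \citet{beckers25a} equips these models with two semantics for counterfactuals. One evaluates a formula in a single world, and holds each equation to the choice that it made in that world. The other evaluates a formula in a single context. His main theorem provides a sound and complete axiomatization of both.

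Three things make the original proof long. It needs a preliminary theorem that relates the two semantics, proved by induction over partially specified worlds. It needs a reduction to formulas of a special shape, taken from earlier work. And it needs two further inductions to show that the model built from a consistent set of formulas has the right solutions.

I prove the same theorem, for both logics and all finite signatures, from two observations. The first is that the solutions under an intervention that leaves two or more variables free are determined by the solutions under larger interventions, and that weak composition and reversibility say exactly how. It is therefore enough to build a model that is correct when at most one variable is free, which can be arranged by definition. The second is that a solution consults each equation at most once, so it remains a solution when the equations are suitably narrowed to ordinary functions. This gives the relation between the two semantics, and the soundness of the less obvious axioms, in a few lines each. Both observations have predecessors, notably in \citet{halpern00} and \citet{galhotra24}, which I discuss in Section~\ref{sec:related}.

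After recalling the models (Sec.~\ref{sec:cm}) and the language (Sec.~\ref{sec:lan}), I describe both semantics in terms of deterministic models (Sec.~\ref{sec:com}), and then state the theorem and compare its proof to earlier ones (Sec.~\ref{sec:ax}). The Appendix contains the proofs in full.

\section{Nondeterministic Structural Causal Models}\label{sec:cm}

The definitions in this section and the next are those of \citet{beckers25a}, in lighter notation. Fix a finite \emph{signature} $\Sig=(\U,\V,\R)$. It consists of finitely many exogenous variables $\U$, finitely many endogenous variables $\V$, and a finite nonempty range $\R(X)$ for each variable $X$. A \emph{context} $u$ assigns values to $\U$. A \emph{state} $s$ assigns a value $s_X$ to each $X\in\V$.

An \emph{intervention} $a$ assigns values to some of the endogenous variables, and the remaining ones are \emph{free} under $a$. I write $s\supseteq a$ if the state $s$ extends $a$, and $\emptyset$ for the empty intervention. If $Y$ is free under $a$, then $a,Y\gets y$ is the intervention that also sets $Y$ to $y$.

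\begin{definition}
An \emph{acyclic NSCM} $M$, or \emph{model} for short, consists of a directed acyclic graph $\G$ on $\U\cup\V$ and, for each $X\in\V$, a function $f_X$ that maps each setting of the parents of $X$ to a nonempty subset of $\R(X)$.
\end{definition}

Nonemptiness is Beckers's standing assumption of totality. No argument below involves more than one context $u$, so I write $f_X(s)$ for the value of $f_X$ at the parent setting contained in $(u,s)$. The \emph{solutions} of $M$ under $a$, in the context $u$, are
\begin{equation}\label{eq:sol}
\Sol_M(a)=\{s\supseteq a \mid s_X\in f_X(s)\text{ for every $X$ that is free under $a$}\}.
\end{equation}
These sets obey the following recursion.

\begin{lemma}\label{lem:rec}
If $s\supseteq a$ and $Y\neq W$ are free under $a$, then
\[
s\in\Sol_M(a)\quad\text{iff}\quad s\in\Sol_M(a,Y\gets s_Y)\cap\Sol_M(a,W\gets s_W).
\]
\end{lemma}

\section{The Causal Language}\label{sec:lan}

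\emph{Basic formulas} $\phi$ are built by Boolean connectives from the atoms $X=x$, where $X\in\V$ and $x\in\R(X)$. They are evaluated at states in the usual way. The formula $\V=s$ is the conjunction of atoms that describes the state $s$. The language $\Lang$ is built by Boolean connectives from the \emph{basic causal formulas} $[a]\phi$, where $\phi$ is basic. The formula $\dia{a}\phi$ stands for $\lnot[a]\lnot\phi$.

\begin{definition}
For $v\in\Sol_M(\emptyset)$, the \emph{actualized refinement} $M^v$ is the model obtained from $M$ by shrinking $f_X(v)$ to $\{v_X\}$ for every $X\in\V$. The graph, and the value of $f_X$ at every other parent setting, stay the same.
\end{definition}

\begin{definition}\label{def:sem}
The \emph{single world counterfactual logic} (\textbf{swc}) evaluates formulas in settings $(M,u,v)$ with $v\in\Sol_M(\emptyset)$. The \emph{single context counterfactual logic} (\textbf{scc}) evaluates them in settings $(M,u)$. The clauses are
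\begin{align*}
(M,u,v)\models[a]\phi &\quad\text{iff}\quad s\models\phi\text{ for all }s\in\Sol_{M^v}(a),\\
(M,u)\models[a]\phi &\quad\text{iff}\quad (M,u,v)\models[a]\phi\text{ for all }v\in\Sol_M(\emptyset).
\end{align*}
In both logics the Boolean connectives are classical, and a formula is \emph{valid} if it holds in every setting.
\end{definition}

\section{Comparison to Deterministic Models}\label{sec:com}

A \emph{deterministic refinement} $D$ of $M$ is a model obtained by selecting a single element from each value of each $f_X$. At least one exists, because these values are nonempty. Such a $D$ has exactly one solution $D(a)$ under each intervention $a$, found by computing the variables one after another in a topological order of $\G$.

\begin{proposition}\label{pro:det}
Let $D$ range over the deterministic refinements of $M$. For every intervention $a$ and every $v\in\Sol_M(\emptyset)$:
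\[
\text{(a) }\ \Sol_M(a)=\{D(a)\mid D\text{ arbitrary}\},\qquad
\text{(b) }\ \Sol_{M^v}(a)=\{D(a)\mid D(\emptyset)=v\}.
\]
\end{proposition}

So specifying an actual world amounts to discarding the deterministic refinements that would have produced another one. When the actual world is left open, none is discarded. This yields the part of Beckers's preliminary theorem \citep[Th.~5]{beckers25a} that the axiomatization needs.

\begin{corollary}\label{cor:scc}
$(M,u)\models[a]\phi$ iff $s\models\phi$ for all $s\in\Sol_M(a)$.
\end{corollary}

\begin{example}
In Beckers's example of an untreated patient, treatment $X$ is the only parent of recovery $Y$. Take $f_X=\{0\}$, $f_Y(0)=\{0\}$ and $f_Y(1)=\{0,1\}$. There are two deterministic refinements, and both produce the actual state $(0,0)$. They disagree about $Y$ under $X\gets1$, so $[X\gets1]Y=0\lor[X\gets1]Y=1$ is false in both logics, although it is true in each refinement. Because the refinements are quantified over separately in each box, using them does not bring back conditional excluded middle.
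\end{example}

\section{Axiomatization and Related Work}\label{sec:ax}

For distinct $Y,Z\in\V$, let $Y\aff Z$ be the disjunction of all formulas
\[
\dia{a,Y\gets y}(Z=z)\land[a,Y\gets y'](Z\neq z)
\]
in which $Y$ is free under $a$ and $y\neq y'$. The formula $Y\aff Y$ is false by definition. The axioms, with their original labels, are as follows.

\begin{description}\setlength{\itemsep}{1pt}
\item[D0.] Every instance of a propositional tautology.
\item[D1.] $[a](X=x\Rightarrow X\neq x')$ for $x\neq x'$. \hfill(functionality)
\item[D2.] $[a]\bigvee_{x\in\R(X)}X=x$. \hfill(definiteness)
\item[D3(a).] $\dia{a}(W=w\land\phi)\Rightarrow\dia{a,W\gets w}\phi$ for $W$ free under $a$. \hfill(weak composition)
\item[D3(b).] $[a](W=w\land\phi)\Rightarrow[a,W\gets w]\phi$ for $W$ free under $a$. \hfill(strong composition)
\item[D4.] $[\vec X\gets\vec x](\vec X=\vec x)$. \hfill(effectiveness)
\item[D5.] $\bigl(\dia{a,Y\gets y}(W=w\land\vec Z=\vec z)\land\dia{a,W\gets w}(Y=y\land\vec Z=\vec z)\bigr)$\\
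$\Rightarrow\dia{a}(W=w\land Y=y\land\vec Z=\vec z)$,\\
where $Y\neq W$ are free under $a$ and $\vec Z$ lists the other free variables. \hfill(reversibility)
\item[D6.] $(X_0\aff X_1\land\dots\land X_{k-1}\aff X_k)\Rightarrow\lnot(X_k\aff X_0)$. \hfill(recursiveness)
\item[D7.] $([a]\phi\land[a](\phi\Rightarrow\phi'))\Rightarrow[a]\phi'$. \hfill(distribution)
\item[D8.] $[a]\phi$ for every propositional tautology $\phi$. \hfill(generalization)
\item[D10(a).] $\dia{a}\mathit{true}$. \hfill(at least one outcome)
\item[D10(c).] $\dia{\emptyset}\phi\Rightarrow[\emptyset]\phi$. \hfill(at most one actual outcome)
\end{description}

The system $\AXw$ consists of all of these, and $\AXc$ of all but D10(c). The only rule of either system is modus ponens.\footnote{I have made explicit two conventions that the original proof also uses: the order in which an intervention lists its variables is immaterial, and the variables $Y$ and $W$ in D5 are distinct.}

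\begin{theorem}[{\citealp[Th.~6]{beckers25a}}]\label{thm:main}
For every finite signature $\Sig$, a formula of $\Lang$ is provable in $\AXw$ (resp.\ $\AXc$) iff it is valid in the \textbf{swc} logic (resp.\ the \textbf{scc} logic) over acyclic NSCMs with signature $\Sig$.
\end{theorem}

My proof of completeness never uses D3(b). Since D3(b) is valid, we obtain a small addition to the theorem.

\begin{corollary}\label{cor:red}
In both systems, D3(b) is derivable from the remaining axioms.
\end{corollary}

\subsection{Related Work}\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} that I know of is that of \citet{beckers25a}. I keep his choice of $\aff$ as the graph of the constructed model, and his device of changing non-parents one at a time. The proofs differ in three ways.

First, Beckers reads $f_X$ off the interventions on the parents of $X$. He must then pass back and forth between these interventions and larger ones. One direction takes an auxiliary assignment, a case distinction and an induction, and the other takes a second induction. I read $f_X$ off the interventions on all variables except $X$, after which a single induction along Lemma~\ref{lem:rec} gives both directions.

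Second, he proves Corollary~\ref{cor:scc} by extending actualized refinements to ancestrally closed sets of variables and running an induction with three cases. Proposition~\ref{pro:det} replaces this argument, and also delivers the soundness of D3(b), D6, D10(a) and D10(c).

Third, he checks several axioms separately for the two logics, and invokes D3(b) to control the actualized refinement of the constructed model. Here each axiom is checked once, and \textbf{swc} completeness follows because the two semantics coincide by definition when there is only one solution.

The closest predecessor of my completeness argument is that of \citet{halpern00} for deterministic, possibly cyclic, models, which builds on \citet{galles98}. Reading an equation off the interventions on all other variables is his idea, and so is using reversibility in an induction on the number of free variables. My point is that this method needs no uniqueness of outcomes, so it carries over to multi-valued equations. Halpern anticipated that his results would extend to such equations. The table of outcomes in Step~1 of the proof is essentially a generalized structural equation model in the sense of \citet{halpern22}, and I obtain it by the familiar canonical model argument of modal logic. \citet{barbero24} also axiomatizes multi-valued equations, but for a different semantics, in which D3(b) fails.

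Deterministic refinements have a history as well. They are choices of response functions in the sense of \citet{balke94}, and \citet{galhotra24} use the corresponding choices to interpret counterfactuals in Causal Bayesian Networks. \citet{beckers25b} shows that their semantics agrees with his probabilistic one, and Proposition~\ref{pro:det} can be seen as an elementary, non-probabilistic counterpart of that result. The general idea of analyzing a conditional with many outcomes as a family of conditionals with unique outcomes goes back at least to \citet{fraassen74}.

\section{Conclusion}

The axiomatization of nondeterministic causal models follows from two elementary facts about their solutions: they can be checked one equation at a time, and each of them is a solution of a deterministic refinement. The resulting proof also displays what each axiom is for. D1, D2, D4, D7, D8 and D10(a) provide every intervention with a nonempty set of outcomes that extend it. D3(a) and D5 make these outcomes the solutions of a system of equations, D6 makes that system acyclic, and D10(c) singles out an actual world.

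\begin{thebibliography}{9}

\bibitem[Balke and Pearl(1994)]{balke94}
Alexander Balke and Judea Pearl.
\newblock Counterfactual probabilities: Computational methods, bounds and applications.
\newblock In \emph{Proceedings of the 10th Conference on Uncertainty in Artificial Intelligence}, pages 46--54, 1994.

\bibitem[Barbero(2024)]{barbero24}
Fausto Barbero.
\newblock On the logic of interventionist counterfactuals under indeterministic causal laws.
\newblock In \emph{Foundations of Information and Knowledge Systems (FoIKS 2024)}, pages 203--221, 2024.
\newblock Extended version: Axiomatizations of causal reasoning under indeterministic causal laws, arXiv:2312.07223.

\bibitem[Beckers(2025a)]{beckers25a}
Sander Beckers.
\newblock Nondeterministic causal models.
\newblock In \emph{Proceedings of the 4th Conference on Causal Learning and Reasoning}, PMLR 275, pages 1532--1554, 2025a. arXiv:2405.14001.

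\bibitem[Beckers(2025b)]{beckers25b}
Sander Beckers.
\newblock Causal counterfactuals reconsidered.
\newblock arXiv:2512.12804, 2025b.

\bibitem[Galhotra and Halpern(2024)]{galhotra24}
Sainyam Galhotra and Joseph~Y. Halpern.
\newblock Intervention and conditioning in causal Bayesian networks.
\newblock In \emph{Advances in Neural Information Processing Systems 37}, pages 89019--89041, 2024.

\bibitem[Galles and Pearl(1998)]{galles98}
David Galles and Judea Pearl.
\newblock An axiomatic characterization of causal counterfactuals.
\newblock \emph{Foundations of Science}, 3(1):151--182, 1998.

\bibitem[Halpern(2000)]{halpern00}
Joseph~Y. Halpern.
\newblock Axiomatizing causal reasoning.
\newblock \emph{Journal of Artificial Intelligence Research}, 12:317--337, 2000.

\bibitem[Halpern and Peters(2022)]{halpern22}
Joseph~Y. Halpern and Spencer Peters.
\newblock Reasoning about causal models with infinitely many variables.
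\newblock In \emph{Proceedings of the 36th AAAI Conference on Artificial Intelligence}, pages 5668--5675, 2022.

\bibitem[van Fraassen(1974)]{fraassen74}
Bas~C. van Fraassen.
\newblock Hidden variables in conditional logic.
\newblock \emph{Theoria}, 40:176--190, 1974.

\end{thebibliography}

\appendix

\section{Proofs of Theorems}

\begin{restated}{Lemma~\ref{lem:rec}}
If $s\supseteq a$ and $Y\neq W$ are free under $a$, then $s\in\Sol_M(a)$ iff $s\in\Sol_M(a,Y\gets s_Y)\cap\Sol_M(a,W\gets s_W)$.
\end{restated}

\begin{proof}
Each of the two larger interventions drops just one of the conditions that \eqref{eq:sol} imposes on $s$, and they drop different ones.
\end{proof}

\begin{restated}{Proposition~\ref{pro:det}}
Let $D$ range over the deterministic refinements of $M$. For every intervention $a$ and every $v\in\Sol_M(\emptyset)$: (a) $\Sol_M(a)=\{D(a)\mid D\text{ arbitrary}\}$, and (b) $\Sol_{M^v}(a)=\{D(a)\mid D(\emptyset)=v\}$.
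\end{restated}

\begin{proof}
(a) Every $D(a)$ lies in $\Sol_M(a)$ by \eqref{eq:sol}. Conversely, given $s\in\Sol_M(a)$, select $s_X$ from $f_X(s)$ for each free $X$ and make all other selections arbitrarily. The resulting $D$ has $D(a)=s$.

(b) The deterministic refinements of $M^v$ are those of $M$ that select $v_X$ from $f_X(v)$ for every $X$, that is, those with $D(\emptyset)=v$. Now apply (a) to $M^v$.
\end{proof}

\begin{restated}{Corollary~\ref{cor:scc}}
$(M,u)\models[a]\phi$ iff $s\models\phi$ for all $s\in\Sol_M(a)$.
\end{restated}

\begin{proof}
By Definition~\ref{def:sem}, the left side says that $\phi$ holds throughout the union, over $v\in\Sol_M(\emptyset)$, of the sets in (b). Every $D(\emptyset)$ is such a $v$, so this union is the set in (a).
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
For every finite signature $\Sig$, a formula of $\Lang$ is provable in $\AXw$ (resp.\ $\AXc$) iff it is valid in the \textbf{swc} logic (resp.\ the \textbf{scc} logic) over acyclic NSCMs with signature $\Sig$.
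\end{restated}

\begin{proof}
We use the completeness of propositional logic in the following form.
\begin{quote}
(PC) If a set $\Gamma$ of propositional formulas contains all tautologies and is closed under modus ponens, then a formula belongs to $\Gamma$ iff it is true under every truth assignment that satisfies $\Gamma$.
\end{quote}

\noindent\textbf{Completeness.}
Take either system, and suppose that $\psi$ is not provable in it. Apply (PC) to the set of provable formulas, with the basic causal formulas as atoms. This gives a truth assignment that makes all axioms true and $\psi$ false. Call the formulas that it makes true \emph{accepted}. It suffices to find a setting that satisfies exactly the accepted basic causal formulas, since $\psi$ fails in such a setting.

\medskip\noindent\emph{Step 1: the outcomes.}
For each $a$, the set $\Gamma_a=\{\phi\mid[a]\phi\text{ is accepted}\}$ contains all tautologies by D8 and is closed under modus ponens by D7. By D1 and D2, a truth assignment to the atoms $X=x$ that satisfies $\Gamma_a$ gives each variable exactly one value, so it is a state. Let $T(a)$ be the set of states that satisfy $\Gamma_a$. By (PC),
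\begin{equation}\label{eq:table}
[a]\phi\text{ is accepted}\quad\text{iff}\quad s\models\phi\text{ for all }s\in T(a).
\end{equation}
Hence $\dia{a}\phi$ is accepted iff some $s\in T(a)$ satisfies $\phi$. The set $T(a)$ is nonempty by D10(a), and its members extend $a$ by D4.

\medskip\noindent\emph{Step 2: the model.}
Let $\G$ have an edge $Y\to X$ iff $Y\aff X$ is accepted, with no edges at exogenous variables. By D6, $\G$ is acyclic. For a state $s$, let $s^{-X}$ be the intervention that sets all endogenous variables except $X$ as in $s$, and put
\[
f_X(s)=\{t_X\mid t\in T(s^{-X})\}.
\]
This set is nonempty and does not depend on $s_X$. Suppose that $s$ and $r$ differ only at some $Y\neq X$, and that $x\in f_X(s)\setminus f_X(r)$. Then $\dia{s^{-X}}(X=x)\land[r^{-X}](X\neq x)$ is accepted. This is a disjunct of $Y\aff X$, so $Y$ is a parent of $X$. Thus changing non-parents one at a time never changes $f_X$, which is therefore a function of the parents of $X$ alone. We have defined a model $M$. Fix any context $u$.

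\medskip\noindent\emph{Step 3: $T(a)=\Sol_M(a)$ for all $a$.}
Both sets consist of extensions of $a$, so consider a state $s\supseteq a$. We use induction on the number of free variables. If there are none, both sets are $\{s\}$. If $X$ is the only one, then $a=s^{-X}$, and $s$ belongs to either set iff $s_X\in f_X(s)$. Otherwise, choose distinct free variables $Y$ and $W$. Then
\[
s\in T(a)\quad\text{iff}\quad s\in T(a,Y\gets s_Y)\cap T(a,W\gets s_W).
\]
From left to right this is D3(a), for $Y$ and for $W$, with $\V=s$ as $\phi$. From right to left it is D5 with $y,w,\vec z$ taken from $s$, because $s$ is the only extension of $a$ with these values. By the induction hypothesis we may replace $T$ by $\Sol_M$ on the right, and by Lemma~\ref{lem:rec} the result is equivalent to $s\in\Sol_M(a)$.

\medskip
By \eqref{eq:table}, Step~3 and Corollary~\ref{cor:scc}, the setting $(M,u)$ satisfies exactly the accepted formulas. This settles \textbf{scc}. For \textbf{swc}, choose $v\in T(\emptyset)$. Then D10(c), with $\V=v$ as $\phi$, gives $\Sol_M(\emptyset)=T(\emptyset)=\{v\}$. So by Definition~\ref{def:sem}, $(M,u,v)$ satisfies the same formulas as $(M,u)$.

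\bigskip\noindent\textbf{Soundness.}
In every setting there is a model $N$ such that each $[a]\phi$ says that $\phi$ holds throughout $\Sol_N(a)$. For \textbf{swc} it is $M^v$, and for \textbf{scc} it is $M$, by Corollary~\ref{cor:scc}. Each $\Sol_N(a)$ is a set of states that extend $a$, which makes D1, D2, D4, D7 and D8 true. D0 and modus ponens are sound because the connectives are classical. For the other axioms, let $D$ range over the deterministic refinements of $N$, so that $\Sol_N(a)$ consists of the states $D(a)$ by Proposition~\ref{pro:det}(a).

\medskip\noindent\textbf{D3(a):}
By \eqref{eq:sol}, a solution under $a$ in which $W=w$ is also a solution under $a,W\gets w$.

\medskip\noindent\textbf{D3(b):}
If every $D(a)$ has $W=w$, then the preceding remark, applied to $D$, gives $D(a,W\gets w)=D(a)$ for every $D$. Hence $\Sol_N(a,W\gets w)=\Sol_N(a)$.

\medskip\noindent\textbf{D5:}
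The only possible witness for either conjunct of the antecedent is the state that extends $a$ by $y,w,\vec z$. If it witnesses both, then it lies in $\Sol_N(a)$ by Lemma~\ref{lem:rec}.

\medskip\noindent\textbf{D6:}
Fix a topological order of the graph of $N$, and suppose that $Z$ precedes $Y$. For every $D$, the computations of $D(a,Y\gets y)$ and $D(a,Y\gets y')$ coincide until $Y$ is reached, so they agree on $Z$. Thus $Z$ has the same possible values under both interventions, and $Y\aff Z$ is false. So $\aff$ only points forward in the order, and has no cycles.

\medskip\noindent\textbf{D10(a):}
There is at least one $D$.

\medskip\noindent\textbf{D10(c):}
For \textbf{swc}, Proposition~\ref{pro:det}(b) shows that $\Sol_{M^v}(\emptyset)$ contains no state other than $v$.
\end{proof}

\end{document}
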